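\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bH}{\overline{H}}
\newcommand{\he}{\widehat{\eta}}

\begin{document}

\title{Uniform noncentral limit theorems for spatiotemporal random fields on manifolds: the exact envelope condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies noncentral limit theorems (NCLTs) of any Hermite rank $m$ for a stationary, spatially isotropic Gaussian field on a dilated compact manifold and a growing time interval. The covariance is assumed to decay polynomially and, after a long-memory rescaling, to converge in $L^m$. The NCLT is shown to hold uniformly over \emph{all} measurable functions of rank at least $m$ below a given envelope, provided that the envelope satisfies one explicit tail condition. Neither square integrability nor an entropy bound is needed, and measures are allowed in place of functions. Under two-sided power bounds for the covariance at the origin, the tail condition is also necessary, even for a single function of constant sign near each of $\pm\infty$. For such functions with regular tails, and covariances with a local scaling limit, the limit at the threshold is a Hermite-type variable plus an independent stable variable. Beyond the threshold it is stable.
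\end{abstract}

\section{Introduction}

Nonlinear functionals of Gaussian fields with long-range dependence (LRD) can have non-Gaussian limits, as shown by Rosenblatt \cite{Ros}, Dobrushin and Major \cite{DM}, and Taqqu \cite{Taq}. For Spatiotemporal Random Fields (STRFs), Ruiz-Medina \cite[Theorem 1 and Proposition 1]{RM} obtains a Rosenblatt-type limit for
\[
\int_{-T}^{T}\int_{T^\gamma\mathbb{S}_d}J(Z(x,t))\,d\nu(x)\,dt .
\]
There $J$ is one fixed, square integrable function of Hermite rank two, and the covariance is asymptotically separable and has a tensor product eigenbasis. Purely spatial hypersurfaces are treated in \cite{OV}. Products of Euclidean domains are treated in \cite{LMNP1} for separable covariances, and in \cite{LMNP2} for the Gneiting class, where the NCLT is for rank two. These results also concern a fixed square integrable $J$. For Hilbert space-valued sequences, see \cite{DRZ}.

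For Gaussian \emph{sequences}, both restrictions on $J$ have been relaxed. Dehling and Taqqu \cite{DT} proved a reduction principle that is uniform over a one-parameter family of indicators. Sly and Heyde \cite{SH} allowed $J(Z)$ to have regularly varying tails and infinite variance, and found Hermite, stable and mixed limits.

The present paper determines how far the restrictions can be removed for STRFs. Let $\rho_T$ be the size of the covariance at the scale of the window, and let $u_T$, defined in (\ref{uT}), be the level corresponding to the maximum of the field. For an envelope $F\geq0$, consider the condition
\begin{equation}\label{intro}
E\big[F(Z(0,0));\ |Z(0,0)|>u_T\big]=o(\rho_T^{m/2}).
\end{equation}
Under the covariance Assumptions A1--A2 below, (\ref{intro}) implies the NCLT uniformly over all measurable $J$ of rank at least $m$ with $|J|\leq F$. Every square integrable $F$ satisfies (\ref{intro}). Under the local Assumption A3, the condition is also necessary. The results hold on compact $C^1$ manifolds and on convex bodies, with no eigenbasis or spectral density assumption.

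The picture differs from that for sequences. There, uniformity over all bounded functions is impossible, since an empirical measure is singular. Moreover, the regime in \cite{SH} is decided by the tail of the law of $J(Z)$, so that a pole of $J$ can produce a stable limit. Here integrable poles, and even Dirac masses, are harmless, and the threshold depends on the local regularity of the field.

The proof of sufficiency rests on the chaos expansion of local time, a tool going back to \cite{NV}. That local time can replace entropy conditions is known for ergodic diffusions \cite{VZ}. The proof of necessity uses the local scaling of Pickands \cite{Pic} and Berman's treatment of high sojourns \cite{Ber74,Ber80}. The idea of separating an extreme part from an asymptotically independent Hermite part is taken from \cite{SH}.

Section \ref{prel} contains the assumptions, examples and basic estimates. Section \ref{unif} proves the uniform NCLT. Section \ref{high} analyzes the contribution of high levels. This is applied in Section \ref{nec} to prove necessity, and in Section \ref{stab} to obtain stable and mixed limits. Section \ref{final} lists what remains open.

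\section{Preliminaries}\label{prel}

Let $Z=\{Z(x,t),\ x\in\R^{d'},\ t\in\R\}$ be a measurable, centered, stationary Gaussian field with variance one. Its covariance $C(x,t)$ is continuous and depends on $x$ only through $|x|$. Let $\M$ be a compact subset of a $d$-dimensional embedded $C^1$ submanifold of $\R^{d'}$, $1\leq d\leq d'$. Write $\nu$ for $d$-dimensional volume. We assume that $\nu(\M)>0$ and that the relative boundary of $\M$ is $\nu$-null. Fix $\gamma\geq0$ and an integer $m\geq1$, and set
\[
W_T=T^\gamma\M\times[-T,T],\qquad dw=d\nu\,dt,\qquad N=|W_T|=|W_1|\,T^{1+\gamma d}.
\]
The letters $K,c$ denote positive constants independent of $T$. The standard normal density is $\phi$, the Hermite polynomials are $H_n$, and $\to_D$ is convergence in distribution.

\medskip
\noindent\textbf{Assumption A1}. There is a positive function $\rho_T$, regularly varying with index $-\lambda$, such that
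\[
\theta:=\frac{m\lambda}{2(1+\gamma d)}\in(0,1/2),
\]
and the kernels $\cK_T((x,t),(y,s))=\rho_T^{-1}C(T^\gamma(x-y),T(t-s))$ converge in $L^m(W_1\times W_1)$ to a kernel $\cK$.

\medskip
\noindent\textbf{Assumption A2}. For some $\alpha_0>0$, $|C(h)|\leq K(1+|h|)^{-\alpha_0}$ on $\R^{d'+1}$. The exponents $\beta_1,\beta_2\in(0,2]$ are such that, near the origin,
\begin{equation}\label{lower}
1-C(x,t)\geq c\,(|x|^{\beta_1}+|t|^{\beta_2}).
\end{equation}

\noindent\textbf{Assumption A3}. Near the origin, $1-C(x,t)\leq K(|x|^{\beta_1}+|t|^{\beta_2})$.

\medskip
Inequality (\ref{lower}) is no restriction, since it always holds with $\beta_1=\beta_2=2$. Indeed, as $C$ vanishes at infinity, the spectral measure is not carried by a hyperplane through the origin. The same is true of its restriction to a large ball, and $1-\cos y\geq y^2/4$ for $|y|\leq1$. Also, $|C|\leq1-c$ outside any given neighborhood of the origin, because $|C(h)|=1$ implies $|C(nh)|=1$ for all $n$. Assumption A3 is used only from Section \ref{high} on.

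Define $\kappa$ and, for large $T$, the level $u=u_T\to\infty$ by
\begin{equation}\label{uT}
\kappa=\frac{2d}{\beta_1}+\frac{2}{\beta_2}\geq2,\qquad N u^{\kappa-1}\phi(u)=1 .
\end{equation}
Thus $u^2\sim2\log N$, while $\rho_T^{m/2}=N^{-\theta+o(1)}$. Fix an even continuous function $v$, strictly increasing on $[0,\infty)$, with $v(0)=0$ and $e^{-v(z)}=|z|^{\kappa-1}\phi(z)$ for large $|z|$. Locally uniformly in $s$,
\begin{equation}\label{vloc}
v(u+s/u)=\log N+s+o(1).
\end{equation}

\subsection{Examples}\label{ex}

Let $m\alpha_1\in(0,d)$ and $m\alpha_2\in(0,1)$. The first example, for $\gamma>0$, is
\[
C(x,t)=(1+|x|^{\beta_1})^{-\alpha_1/\beta_1}(1+|t|^{\beta_2})^{-\alpha_2/\beta_2}.
\]
The second is the nonseparable Gneiting covariance \cite{Gne}
\[
C(x,t)=\psi(t)^{-d'/2}\Big[1+\big(|x|^2/\psi(t)\big)^{\beta_1/2}\Big]^{-\alpha_1/\beta_1},\qquad \psi(t)=(1+|t|^{\beta_2})^{b},
\]
with $0<b\leq1$, $\gamma>b\beta_2/2$ and $\alpha_2=b\beta_2(d'-\alpha_1)/2$. Both satisfy A2--A3 and are bounded by $|x|^{-\alpha_1}|t|^{-\alpha_2}$. Dominated convergence gives A1, with $\rho_T=T^{-\gamma\alpha_1-\alpha_2}$ and
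\begin{equation}\label{riesz}
\cK((x,t),(y,s))=|x-y|^{-\alpha_1}|t-s|^{-\alpha_2}.
\end{equation}

In \cite{RM}, $\M$ is the sphere and $m=2$. The kernels $\cK_T$ converge pointwise to (\ref{riesz}), and the proof of Theorem 1 there uses the convergence of their $L^2$ norms. These two facts together give our Assumption A1.

\subsection{Chaos components and local time}

Put $\bH_n=N^{-1}\int_{W_T}H_n(Z(w))\,dw$. The first lemma is a version of the familiar convergence to Wick powers (compare \cite{DM,Xu}).

\begin{lemma}\label{wick}
Under A1, $\rho_T^{-m/2}\bH_m\to_D X_m$, where $X_m$ lies in the $m$th Wiener chaos and has variance $m!\,|W_1|^{-2}\iint\cK^m$. Moreover, $\|\bH_n\|_2=O(\rho_T^{1/2})$ for each $n\geq1$, and $\|\bH_n\|_2=o(\rho_T^{m/2})$ for each $n>m$.
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle$ denote the average over $W_1$ or $W_1^2$. Take refining finite partitions of $W_1$ that generate its Borel sets, with conditional expectation operators $E_i$. Being a limit of covariances, $\cK$ defines a centered Gaussian family $\Gamma(Q)$, $Q\subset W_1$, with covariance $\int_{Q\times Q'}\cK$. Let $\Gamma_i$ equal $\Gamma(Q)/|Q|$ on each cell $Q$ of the $i$th partition, and set $X^i=\langle{:}\Gamma_i^m{:}\rangle$.

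Wick powers satisfy $E[{:}Y^m{:}\,{:}Y'^m{:}]=m!\,(EYY')^m$. Hence
\[
E[X^iX^j]=m!\,\langle((E_i\otimes E_j)\cK)^m\rangle\longrightarrow m!\,\langle\cK^m\rangle,\qquad i,j\to\infty,
\]
and $X^i$ has an $L^2$ limit $X_m$. Define $X^i_T$ in the same way from the field $\rho_T^{-1/2}Z(T^\gamma x,Tt)$. It is a fixed polynomial in the cell averages of this field and their variances, so $X_T^i\to_D X^i$. Finally,
\[
E(\rho_T^{-m/2}\bH_m-X_T^i)^2=m!\,\big\langle\cK_T^m-2((E_i\otimes I)\cK_T)^m+((E_i\otimes E_i)\cK_T)^m\big\rangle,
\]
which tends to zero as $T\to\infty$ and then $i\to\infty$.

The bounds follow from $\|\bH_n\|_2^2=n!\,\rho_T^n\langle\cK_T^n\rangle$. Indeed, $|\cK_T|^m$ is uniformly integrable, while $\rho_T|\cK_T|$ is at most one and tends to zero in measure.
\end{proof}

For $m=2$, the $n$th cumulant of $|W_1|X_2$ is $2^{n-1}(n-1)!$ times the trace of the $n$th power of the integral operator with kernel $\cK$, $n\geq2$. For the sphere and the kernel (\ref{riesz}), $|W_1|X_2$ therefore has the law of the Rosenblatt-type limit $S_\infty$ of \cite{RM}.

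Fix an integer $q>m$ with $q\alpha_0>d+1$, and define
\[
\ell_T(z)=\sum_{n\geq0}\frac{H_n(z)}{n!}\,\bH_n,\qquad \ell_T^*(z)=\sum_{n\geq q}\frac{H_n(z)}{n!}\,\bH_n .
\]
Let $P_\tau(z,\cdot)$ be the normal law with mean $e^{-\tau}z$ and variance $1-e^{-2\tau}$, so that $P_\tau H_n=e^{-n\tau}H_n$.

\begin{lemma}\label{lt}
Under A2, these series converge in $L^2$, locally uniformly in $z$, and
\begin{align}
\|\ell_T^*(z)\|_2&\leq K\,(e^{v(z)}/N)^{1/2},\label{key}\\
\|\ell_T^*(z)-P_\tau\ell_T^*(z)\|_2&\leq K\,\big(\tau(1+|z|)^2\big)^{1/8}(e^{v(z)}/N)^{1/2}.\label{key2}
\end{align}
There is a jointly measurable nonnegative version of $\ell_T$. Almost surely, $\ell_T\phi$ is a density of the occupation measure $N^{-1}|\{w\in W_T:Z(w)\in\cdot\,\}|$.
\end{lemma}

\begin{proof}
Balls of radius $r$ in $T^\gamma\M$ have volume at most $Kr^d$. Thus, for $(x,t)\in W_T$ and $y>0$,
\begin{equation}\label{vol}
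\int_{W_T}\exp\{-y(|x'-x|^{\beta_1}+|t'-t|^{\beta_2})\}\,dw'\leq Ky^{-\kappa/2},
\end{equation}
and also $\sup_w\int_{W_T}|C(w'-w)|^q\,dw'\leq K$. Use (\ref{lower}) near the diagonal, and $|C|^n\leq(1-c)^{n-q}|C|^q$ away from it. This gives
\begin{equation}\label{chaos}
\|\bH_n\|_2^2\leq K\,n!\,(n+1)^{-\kappa/2}/N,\qquad n\geq q,
\end{equation}
with $K$ independent of $n$. By Mehler's formula, for $0\leq r<1$,
\[
\sum_n r^n\frac{H_n(z)^2}{n!}=\frac{e^{rz^2/(1+r)}}{\sqrt{1-r^2}}\leq\frac{e^{z^2/2}\,e^{-(1-r)z^2/4}}{\sqrt{1-r}} .
\]
Since $(n+1)^{-a}\leq K\int_0^1r^n(1-r)^{a-1}dr$, it follows that for each $a>1/2$,
\begin{equation}\label{mehler}
\sum_n(n+1)^{-a}\frac{H_n(z)^2}{n!}\leq Ke^{z^2/2}(1+|z|)^{1-2a}.
\end{equation}
Orthogonality, (\ref{chaos}), and (\ref{mehler}) with $a=\kappa/2$ give (\ref{key}), also for partial sums. In particular, $P_\tau$ may be applied termwise. The choice $a=\kappa/2-1/4$ is allowed because $\kappa\geq2$. It gives locally uniform convergence and, with $(1-e^{-n\tau})^2\leq(n\tau)^{1/4}$, it gives (\ref{key2}).

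So $\ell_T$ is $L^2$-continuous and has a measurable version. For bounded $J$ with compact support, $\int J\ell_T\phi\,dz$ and $N^{-1}\int_{W_T}J(Z)\,dw$ have the same chaos expansion. Countably many such $J$ identify the occupation measure. Hence $\ell_T(z)\geq0$ a.s.\ for almost every $z$, and then for every $z$ by continuity.
\end{proof}

For a finite signed measure $\eta$ on $\R$, define
\[
A_T(\eta)=\int\ell_T(z)\,\eta(dz),\qquad \he(n)=\int H_n\,d\eta,
\]
the latter when the integral exists. If $\eta=J\phi\,dz$ with $J\in L^1(\phi)$, then $A_T(\eta)=N^{-1}\int_{W_T}J(Z(w))\,dw$, and the $\he(n)$ are the Hermite coefficients of $J$. Since $E\ell_T(z)=1$,
\begin{equation}\label{L1}
EA_T(\eta)=\he(0),\qquad E|A_T(\eta)|\leq|\eta|(\R).
\end{equation}
We say that $\eta$ has \emph{rank at least $m$} if $\int|z|^m d|\eta|<\infty$ and $\he(n)=0$ for $1\leq n<m$.

\section{Uniform NCLT via local time}\label{unif}

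An \emph{envelope} is a finite positive measure $\mu$ on $\R$ with a finite $m$th moment. Let $\mathcal M(\mu)$ be the set of all $\eta$ of rank at least $m$ with $|\eta|\leq\mu$. Put $G(y)=\mu\{|z|>y\}$. Condition (\ref{intro}) is the case $\mu=F\phi\,dz$ of
\begin{equation}\label{cond}
G(u_T)=o(\rho_T^{m/2}),\qquad T\to\infty .
\end{equation}

\begin{theorem}\label{th1}
Under Assumptions A1--A2, let the envelope $\mu$ satisfy (\ref{cond}). Then
\[
D_T:=\int\Big|\ell_T(z)-\sum_{n=0}^m\frac{H_n(z)}{n!}\bH_n\Big|\,\mu(dz)
\]
satisfies $ED_T=o(\rho_T^{m/2})$. Consequently, in the space of bounded functions on $\mathcal M(\mu)$ with the supremum norm,
\begin{equation}\label{nclt}
\Big(\frac{A_T(\eta)-\he(0)}{\rho_T^{m/2}}\Big)_{\eta\in\mathcal M(\mu)}\to_D\Big(\frac{\he(m)}{m!}\,X_m\Big)_{\eta\in\mathcal M(\mu)} .
\end{equation}
If (\ref{cond}) holds with $O$ in place of $o$, then $ED_T=O(\rho_T^{m/2})$.
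\end{theorem}

\begin{proof}
For integers $k\geq0$, set $\mu_k=\mu\{k\leq v<k+1\}$. Let $r_k$ be the value of $\rho_T^{m/2}$ at $\log N=k$ for large $k$, and $r_k=1$ otherwise. Then $r_{k+1}/r_k\to e^{-\theta}$, and $\rho_T^{m/2}$ is comparable to $r_{\lfloor\log N\rfloor}$. So (\ref{cond}) is equivalent to $\mu_k=o(r_k)$, and likewise for $O$. In both cases $\mu$ has all moments, and $\int_{|z|>u}|H_n|\,d\mu=O(u^n\rho_T^{m/2})$.

Apply (\ref{key}) on $\{|z|\leq u\}$, and $E\ell_T(z)=1$ on $\{|z|>u\}$. This yields
\begin{align*}
ED_T\leq{}&\sum_{m<n<q}\|\bH_n\|_2\int|H_n|\,d\mu+\sum_{n=1}^m\|\bH_n\|_2\int_{|z|>u}|H_n|\,d\mu\\
&+2G(u)+K\sum_{k\leq\log N}e^{(k-\log N)/2}\mu_k .
\end{align*}
The first line is $o(\rho_T^{m/2})$ by Lemma \ref{wick}. For $\theta<\theta'<1/2$, the last term is at most
\[
K\rho_T^{m/2}\sum_{k\leq\log N}e^{-(1/2-\theta')(\log N-k)}\,\frac{\mu_k}{r_k}.
\]
Both estimates for $ED_T$ follow. Finally, $|A_T(\eta)-\he(0)-\he(m)\bH_m/m!|\leq D_T$ simultaneously for all $\eta\in\mathcal M(\mu)$, and $\he(m)$ is bounded on this set. Lemma \ref{wick} now gives (\ref{nclt}).
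\end{proof}

\begin{remark}
We have $P(|Z(0,0)|>u)\sim2/(Nu^\kappa)$. By H\"older's inequality, (\ref{intro}) therefore holds for every $F\in L^p(\phi)$ with $p>1/(1-\theta)$. This includes $p=2$. If $\rho_T$ is a pure power, $p=1/(1-\theta)$ is allowed too. Every compactly supported envelope satisfies (\ref{cond}), so local times at fixed levels are covered.
\end{remark}

\begin{remark}
Take $m=2$, $\mu=\phi\,dz$, and the indicators of symmetric sets. Since $\int_{|z|>1}H_2\phi\,dz=2\phi(1)$, we obtain a Rosenblatt-type limit for a total variation distance:
\[
\rho_T^{-1}\sup_{Q\ \mathrm{Borel}}\Big|\frac1N\int_{W_T}1_Q(|Z(w)|)\,dw-P(|Z(0,0)|\in Q)\Big|\to_D\phi(1)\,|X_2| .
\]
\end{remark}

\section{High levels via characteristic function}\label{high}

Assumptions A1--A3 are in force from now on, and $Z$ is taken continuous. We use Talagrand's bound \cite[Theorem 2.4]{Tal} in the following form. If a centered Gaussian process of variance one has covering numbers at most $(K_0/\varepsilon)^\kappa$, $0<\varepsilon<1$, in its canonical metric, then its supremum exceeds $y\geq1+\sqrt\kappa$ with probability at most $K(K_0,\kappa)\,y^{\kappa-1}\phi(y)$. By A3, $W_T$ is a union of $O(N)$ sets with such covering numbers. Hence, for large $y$,
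\begin{equation}\label{sup}
P\big(\sup\nolimits_{W_T}|Z|>y\big)\leq KNe^{-v(y)} .
\end{equation}
By Lemma \ref{lt}, $E[\ell_T(z);\sup_{W_T}|Z|\leq y]=0$ for almost every $|z|>y$. By $L^2$-continuity, this holds for every $|z|>y$.

For $h=(y,t)$, put $g_T(h)=u^2\{1-C(u^{-2/\beta_1}y,u^{-2/\beta_2}t)\}$. The functions $\sqrt{g_T}$ are subadditive, and so they are locally equicontinuous by A3. Every sequence $T\to\infty$ thus has a subsequence along which
\begin{equation}\label{g}
g_T\to g\quad\text{locally uniformly}.
\end{equation}
The limit is isotropic in $y$ and comparable to $|y|^{\beta_1}+|t|^{\beta_2}$. Let $B$ be the Gaussian field on $\R^d\times\R$ with mean $-g(h)$ and covariance $g(h)+g(h')-g(h-h')$.

For a pair $f=(f_+,f_-)$ of Lipschitz functions with compact support, define
\begin{align*}
V_T(f)&=u^\kappa\sum_\pm\int_{W_T}f_\pm\big(u(\pm Z(w)-u)\big)\,dw,\\
\Psi(f)&=\sum_\pm\int f_\pm(s)e^{-s}\,E\,\frac{e^{iS_\pm(s)}-1}{S_\pm(s)}\,ds,\qquad S_\pm(s)=\int_{\R^{d+1}}f_\pm(s+B(h))\,dh .
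\end{align*}
The quotient is read as $i$ at zero. By (\ref{uT}), $V_T(f)=A_T(\eta_+^f+\eta_-^f)$, where in the coordinate $s=u(\pm z-u)$,
\begin{equation}\label{etaf}
\eta^f_\pm(ds)=f_\pm(s)\,e^{-s-s^2/(2u^2)}\,ds .
\end{equation}

The next result is a sojourn limit theorem of Berman's type, jointly with the Hermite term.

\begin{proposition}\label{berman}
Along a sequence satisfying (\ref{g}), $(\rho_T^{-m/2}\bH_m,V_T(f))\to_D(X_m,V(f))$. The two limits are independent, and $Ee^{i\xi V(f)}=e^{\Psi(\xi f)}$.
\end{proposition}

\begin{proof}
Let $U$ be a bounded Lipschitz function of the normalized cell averages in the proof of Lemma \ref{wick}, for a fixed partition. Regard $U$ and $V_T=V_T(f)$ as functionals of the field, and put $\psi_T(\xi)=E[Ue^{i\xi V_T}]$. By that proof, it suffices to show that $\psi_T(\xi)-\psi_T(0)e^{\Psi(\xi f)}\to0$.

Let $w=(x,t)$ be uniform on $W_T$ and independent of $Z$. Given $w$, the field $Z^z=Z+(z-Z(w))C(\cdot-w)$ has the law of $Z$ conditioned on $Z(w)=z$. Therefore
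\[
\psi_T'(\xi)=i\sum_\pm\int f_\pm(s)e^{-s-s^2/(2u^2)}\,E\big[(Ue^{i\xi V_T})(Z^{\pm(u+s/u)})\big]\,ds .
\]
We claim that, for fixed $s,\xi$ and $z=u+s/u$,
\begin{equation}\label{claim}
E\big[(Ue^{i\xi V_T})(Z^{z})\big]-\psi_T(\xi)\,Ee^{i\xi S_+(s)}\to0 .
\end{equation}
The analogue for the minus sign follows by considering $-Z$. Then $\psi_T'(\xi)-\psi_T(\xi)\frac{d}{d\xi}\Psi(\xi f)\to0$ boundedly, and integrating this linear equation finishes the proof.

To prove (\ref{claim}), fix $L\geq1$ and divide $W_T$ into three zones. The \emph{core} consists of the points with $|x'-x|\leq Lu^{-2/\beta_1}$ and $|t'-t|\leq Lu^{-2/\beta_2}$. The \emph{far zone} is $\{|w'-w|>u^{5/\alpha_0}\}$. The rest is the \emph{intermediate zone}. Accordingly, write $V_T=V^{\rm core}+V^{\rm far}+V^{\rm int}$.

\emph{Step 1: the intermediate zone.} With $r=C(w'-w)$, the variable $Z^z(w')$ has mean $zr$ and variance at most $2(1-|r|)$. For fixed $K_0$, the Gaussian tail bound gives
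\[
P\big(|Z^z(w')|\geq u-K_0/u\mid w\big)\leq K\exp\{-u^2(1-|r|)/16\}.
\]
Use (\ref{lower}) and (\ref{vol}) near $w$, and $1-|r|\geq c$ elsewhere. The volume of the zone is polynomial in $u$, so
\[
\limsup_T E|V^{\rm int}(Z^z)|\leq K\exp\{-cL^{\min(\beta_1,\beta_2)}\}.
\]
Similarly, $E|f_+(s+B(h))|\leq Ke^{-g(h)/16}$. Thus $S_+(s)$ is well defined, and it is the $L^1$ limit of the integrals over $Q_L=\{|y|\leq L,\ |t|\leq L\}\subset\R^{d+1}$.

\emph{Step 2: the core.} Given $w$, sample $w_1,\dots,w_n$ independently and uniformly from the core. Let $h_i$ be $w_i-w$, rescaled by $u^{2/\beta_1}$ in space and $u^{2/\beta_2}$ in time. Since $\M$ is $C^1$ with null boundary, the bounded variable $u^\kappa|{\rm core}|$ tends to $|Q_L|$ in probability. After a spatial rotation depending on $w$, the $h_i$ converge in law to independent uniform points $h_i^\infty$ of $Q_L$.

With further independent standard normal variables $e_i$, put
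\[
\zeta_i=u\{Z(w_i)-C(w_i-w)Z(w)\}+e_i/u .
\]
Given the points, $\zeta$ is centered Gaussian. Its covariance matrix $\Sigma$ satisfies $\|\Sigma^{-1}\|\leq u^2$ and
\[
\Sigma_{ij}=g_T(h_i)+g_T(h_j)-g_T(h_i-h_j)+O(u^{-2}).
\]
Also $u(Z^z(w_i)-u)=s-g_T(h_i)+\zeta_i+o_P(1)$. By the variance bound for a sample mean, the $L^2$ distance from $V^{\rm core}(Z^z)$ to
\[
\Theta=u^\kappa|{\rm core}|\,\frac1n\sum_{i=1}^nf_+(s-g_T(h_i)+\zeta_i)
\]
is at most $K_Ln^{-1/2}+o(1)$. Moreover $\Theta\to_D|Q_L|n^{-1}\sum_if_+(s+B(h^\infty_i))$. This limit tends to $S_+(s)$ in probability as $n\to\infty$ and then $L\to\infty$.

\emph{Step 3: decoupling.} Given the points, $Z^\perp=Z-\mathrm{Cov}(Z,\zeta)\Sigma^{-1}\zeta$ is independent of $\zeta$. By A2, both $Z^z-Z$ and $Z^\perp-Z$ are $O_P(u^{-2})$, uniformly on the far zone. A perturbation of $Z$ of size $\varepsilon/u$, $\varepsilon\leq1$, changes $V^{\rm far}$ by at most
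\[
K\varepsilon\,u^\kappa\big|\{w'\in W_T:|Z(w')|>u-K/u\}\big|,
\]
which has mean $O(\varepsilon)$. In addition, $E|V_T(Z)-V^{\rm far}(Z)|\leq Ku^{5(d+1)/\alpha_0}/N$. So $V^{\rm far}(Z^z)$ and $V^{\rm far}(Z^\perp)$ both equal $V_T(Z)+o_P(1)$.

Next let $a_T(w)=\rho_T^{-1/2}N^{-1}\int_{W_T}|C(w'-w)|\,dw'$. The normalized cell averages of $Z^z-Z$ and $Z^\perp-Z$ are
\[
O_P(u^3)\Big(a_T(w)+\sum_ia_T(w_i)\Big).
\]
By A1, $Ea_T(w)=O(\rho_T^{1/2})$. On the event $u^\kappa|{\rm core}|\geq|Q_L|/2$, each $w_i$ has density at most $K_L/N$. Hence $a_T(w_i)=O_P(\rho_T^{1/2})$ as well, and $U(Z^z)$ and $U(Z^\perp)$ both equal $U(Z)+o_P(1)$.

Put $\Phi=(Ue^{i\xi V^{\rm far}})(Z^\perp)$. Up to the errors of Steps 1--2 and a term $o(1)$, the first expectation in (\ref{claim}) is $E[\Phi e^{i\xi\Theta}]$. Given the points, $\Phi$ and $\Theta$ are independent. As $Z$ is independent of the points, $E[\Phi\mid w,w_1,\dots,w_n]-\psi_T(\xi)\to0$ in $L^1$. Thus $E[\Phi e^{i\xi\Theta}]=\psi_T(\xi)Ee^{i\xi\Theta}+o(1)$. Letting $T$, $n$ and $L$ tend to infinity, in this order, proves (\ref{claim}).
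\end{proof}

Two consequences will be needed. First, a change of variables gives
\begin{equation}\label{shift}
\Psi(f(\cdot-y))=e^{-y}\,\Psi(f).
\end{equation}
Since $V_T$ is linear, $(V_T(f),V_T(f'))$ converges in law. By (\ref{shift}) with $y=\log n$, the limit $(V(f),V(f'))$ is infinitely divisible. Second, by Lemma \ref{wick}, (\ref{vloc}) and (\ref{key}), $\|\ell_T(\pm(u+s/u))\|_2$ is bounded for bounded $s$. So (\ref{etaf}) gives, for $f$ supported in $[-R,R]$,
\begin{equation}\label{mom}
EV(f)=\sum_\pm\int f_\pm e^{-s}ds,\qquad \|V(f)\|_2\leq K_R\sum_\pm\int|f_\pm|e^{-s}ds .
\end{equation}

We now pass from test functions to measures. Call $\eta$ \emph{one-signed at infinity} if, for some $z_0$, it has constant sign on $(z_0,\infty)$ and constant sign on $(-\infty,-z_0)$. The two signs may differ. Fix such an $\eta$ of rank at least $m$, and define $G$ and $\mu_k$ from $\mu=|\eta|$.

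Let $\delta=\theta/(2m)$. A sequence of pairs $(T,b)$, with $T\to\infty$ and $b>0$, is \emph{admissible} if $\rho_T^{m/2}=O(b)$ and there are $0\leq\sigma<\theta'<1/2$ such that, for all $k\geq0$,
\begin{equation}\label{adm}
\mu_k\leq\frac{Kb}{\omega(k-\log N)},\qquad \omega(y)=\exp\{\min(\theta'y,\sigma y)\}.
\end{equation}
When $\sigma=0$, we also require $b\geq N^{-\delta}$.

Let $\eta_T^\pm$ be the image of $b^{-1}\eta$, restricted to $\{\pm z>0\}$, under the map $s=u(|z|-u)$. On each compact interval, these measures have bounded mass and eventually have constant sign. Hence every admissible sequence has a subsequence along which (\ref{g}) holds and
\begin{equation}\label{sub}
\rho_T^{m/2}/b\to a\in[0,\infty),\qquad \eta_T^\pm\to\eta^\pm\ \text{vaguely}.
\end{equation}
Put $\chi(s)=\min\{1,(1-s)_+\}$ and $c_T=\int\chi(u(|z|-u))\,\eta(dz)$.

\begin{proposition}\label{dec}
Along an admissible sequence satisfying (\ref{g}) and (\ref{sub}),
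\[
\frac{A_T(\eta)-c_T}{b}\to_D a\,\frac{\he(m)}{m!}X_m+Y,
\]
where $Y$ is infinitely divisible and independent of $X_m$. If $(\eta^+,\eta^-)\neq(0,0)$, then $Y$ is not constant.
\end{proposition}

\begin{proof}
For integers $R\geq1$, let $\chi_R(s)=\chi(s-R)-\chi(s+R+1)$. This function equals one on $[-R,R]$ and vanishes outside $[-R-1,R+1]$. With $s=u(|z|-u)$, split $\eta$ into
\[
\eta^{\rm lo}=\chi(s+R+1)\eta,\qquad\eta^{\rm mid}=\chi_R(s)\eta,\qquad\eta^{\rm hi}=(1-\chi(s-R))\eta .
\]

\emph{Step 1: the high and low parts.} By (\ref{sup}) and the observation after it,
\[
\limsup_T P(A_T(\eta^{\rm hi})\neq0)\leq Ke^{-R}.
\]
By (\ref{key}) and (\ref{adm}),
\[
\Big\|\int\ell_T^*\,d\eta^{\rm lo}\Big\|_2\leq K\sum_{k\leq\log N-R+1}e^{(k-\log N)/2}\mu_k\leq Kb\,e^{-(1/2-\theta')R}.
\]
We next check that, for $1\leq n<q$,
\begin{equation}\label{low}
\big|\widehat{\eta^{\rm lo}}(n)-\he(m)1_{\{n=m\}}\big|\,\|\bH_n\|_2=o(b).
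\end{equation}
If $\sigma>0$, then $\mu$ has all moments by (\ref{adm}). The first factor is then at most $K_Ru^nb$ for $n\leq m$, and is bounded for $n>m$. So (\ref{low}) follows from Lemma \ref{wick}. If $\sigma=0$, the product is $O(u^q\rho_T^{1/2})=N^{-2\delta+o(1)}=o(b)$. Therefore
\[
\limsup_T\ b^{-1}\Big\|A_T(\eta^{\rm lo})-\eta^{\rm lo}(\R)-\frac{\he(m)}{m!}\bH_m\Big\|_2\leq Ke^{-(1/2-\theta')R}.
\]
Also, $(c_T-\eta^{\rm lo}(\R))/b\to c^R:=\sum_\pm\int\{\chi(s)-\chi(s+R+1)\}\,d\eta^\pm$.

\emph{Step 2: the middle part.} Let $\tau=\varepsilon/u^2$. We have $|\eta^{\rm mid}|(\R)\leq K_Rb$. Apply (\ref{key2}), and use $u^n\|\bH_n\|_2\to0$ for the orders $1\leq n<q$. This gives
\[
\limsup_T\ b^{-1}\|A_T(\eta^{\rm mid})-A_T(\eta^{\rm mid}P_\tau)\|_2\leq K_R\,\varepsilon^{1/8}.
\]
Choose $\varepsilon=\varepsilon_R\leq1/R$ so that the right side is at most $1/R$.

In the coordinate $s=u(\pm z-u)$, the kernel $P_\tau$ started at $s_0$ converges in total variation to the normal law $\mathcal N(s_0-\varepsilon,2\varepsilon)$, uniformly for bounded $s_0$. The density of this law is an $L^1$-continuous function of $s_0$. Hence the parts of $b^{-1}\eta^{\rm mid}P_\tau$ that come from the two half-lines have densities converging in $L^1(ds)$ to
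\[
p_\pm^R=(\chi_R\eta^\pm)*\mathcal N(-\varepsilon_R,2\varepsilon_R).
\]
Set $f^R_\pm=\chi_{R'}e^sp^R_\pm$, where $R'\geq R+2$ is so large that $\sum_\pm\int(1-\chi_{R'})|p_\pm^R|\,ds\leq1/R$. These functions are Lipschitz with compact support. By (\ref{L1}) and (\ref{etaf}),
\[
\limsup_T E\big|b^{-1}A_T(\eta^{\rm mid})-V_T(f^R)\big|\leq2/R .
\]

\emph{Step 3: convergence.} Let $Y_T=b^{-1}\{A_T(\eta)-c_T-\he(m)\bH_m/m!\}$. Steps 1--2 show that $Y_T-V_T(f^R)+c^R$ tends to zero in probability as $T\to\infty$ and then $R\to\infty$. By Proposition \ref{berman}, the laws of $(X_m,V(f^R)-c^R)$ thus form a Cauchy sequence in the Prokhorov metric, and $(\rho_T^{-m/2}\bH_m,Y_T)$ converges to their limit $(X_m,Y)$. Independence and infinite divisibility pass to the limit.

\emph{Step 4: nondegeneracy.} By symmetry, assume that $\eta^+$ is positive and nonzero. Suppose that $Y$ is constant. We identify a function $f_+$ with the pair $(f_+,0)$. For $f_+\geq0$, the variable $V(f_+)$ is nonnegative, so it has no Gaussian component. Let $I(f_+)$ be the integral of $\min(1,y^2)$ against its L\'evy measure.

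Since $\Psi$ is a sum over the two signs, $|Ee^{i\xi V(f_+^R)}|\geq|Ee^{i\xi V(f^R)}|\to1$ locally uniformly in $\xi$. As $\int_0^1(1-\cos\xi y)\,d\xi\geq c\min(1,y^2)$, we get $I(f^R_+)\to0$.

Fix $R_0$ with $\int\chi_{R_0}d\eta^+>0$. For $R\geq R_0$, put
\[
f_0^R=\chi_{R_0+2}\,e^s\,\big[(\chi_{R_0}\eta^+)*\mathcal N(-\varepsilon_R,2\varepsilon_R)\big],
\]
so that $0\leq f_0^R\leq f_+^R$. The infinitely divisible vector $(V(f_0^R),V(f_+^R-f_0^R))$ is nonnegative. Its L\'evy measure is therefore carried by $[0,\infty)^2$, and so $I(f_0^R)\leq I(f_+^R)\to0$.

Let $V^R=V(f_0^R(\cdot-y))$. By (\ref{sup}), we can fix $y$ so large that $P(V^R=0)\geq1/2$ for all $R$. By (\ref{shift}) and $I(f_0^R)\to0$, the difference of two independent copies of $V^R$ tends to zero in probability. Together, these facts force $V^R\to0$ in probability. But by (\ref{mom}), $V^R$ is bounded in $L^2$ and $EV^R\to e^{-y}\int\chi_{R_0}d\eta^+>0$. This is a contradiction.
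\end{proof}

\section{Necessity of the tail condition}\label{nec}

No regularity of the tail $G$ is assumed in the next result.

\begin{theorem}\label{th2}
Under Assumptions A1--A3, let $\eta$ have rank at least $m$ and be one-signed at infinity. Let $G(y)=|\eta|\{|z|>y\}$.
\begin{itemize}
\item[(i)] There are constants $c_T'$ with $\rho_T^{-m/2}(A_T(\eta)-c_T')\to_D\he(m)X_m/m!$ if and only if $G(u_T)=o(\rho_T^{m/2})$.
\item[(ii)] There are constants $c_T'$ making $\rho_T^{-m/2}(A_T(\eta)-c_T')$ tight as $T\to\infty$ if and only if $G(u_T)=O(\rho_T^{m/2})$. Every subsequential limit is then $\he(m)X_m/m!$ plus an independent infinitely divisible variable.
\end{itemize}
Moreover, for every envelope $\mu$, the uniform NCLT (\ref{nclt}) holds if and only if (\ref{cond}) holds. If (\ref{cond}) fails, the convergence already fails for a single member of $\mathcal M(\mu)$, whatever the centering.
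\end{theorem}

\begin{proof}
Sufficiency in (i) and (ii) follows from Theorem \ref{th1}. If $\mu_k=O(r_k)$, then $b=\rho_T^{m/2}$ is admissible along any sequence, with $0<\sigma<\theta<\theta'$. So Proposition \ref{dec} describes the subsequential limits.

For necessity, suppose that $\limsup\mu_k/r_k\in(0,\infty]$. We select an admissible sequence by the classical device of P\'olya peaks. Fix $\theta'\in(\theta,1/2)$, and distinguish two cases.
\begin{itemize}
\item If $\mu_k>e^{-\delta k}$ for infinitely many $k$, let $n_j$ run through these $k$, and put $\sigma=0$. Here $\mu_{n_j}/r_{n_j}\to\infty$, since $\delta<\theta$.
\item Otherwise, put $\sigma=\delta/2$, and choose $n_j\to\infty$ along which $\mu_k/r_k$ tends to its upper limit.
\end{itemize}
In both cases $\mu_k\,\omega(k-n_j)\to0$ as $k\to\infty$. Let $k_j$ maximize this expression, and let $b_j=\mu_{k_j}$. Since $\omega(y+y')\geq\omega(y)\omega(y')$,
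\begin{equation}\label{peak}
\mu_k\leq\frac{b_j}{\omega(k-k_j)}\quad(k\geq0),\qquad b_j\geq\frac{\mu_{n_j}}{\omega(k_j-n_j)} .
\end{equation}
If $k_j$ were bounded along a subsequence, then $b_j\geq c\,r_{n_j}e^{\theta'n_j}\to\infty$, which is impossible. So $k_j\to\infty$. Since $\sigma<\theta<\theta'$, we have $r_k\leq Kr_n/\omega(k-n)$ for all $k,n$. Thus
\[
b_j/r_{k_j}\geq c\,\mu_{n_j}/r_{n_j}.
\]
When $\sigma=0$, the inequality $\omega(y)\leq e^{\delta y}$ and (\ref{peak}) also give $b_j\geq e^{-\delta k_j}$.

Define $T_j$ by $\log N=k_j$. We have shown that $(T_j,b_j)$ is admissible. Pass to a subsequence satisfying (\ref{g}) and (\ref{sub}). Since $\mu_{k_j}=b_j$, (\ref{vloc}) gives $(|\eta^+|+|\eta^-|)[0,1]\geq1$. So the variable $Y$ in Proposition \ref{dec} is not constant.

If $\limsup\mu_k/r_k=\infty$, then $a=0$. Tightness in (ii) would give $(A_{T_j}(\eta)-c'_{T_j})/b_j\to0$ in probability, and $Y$ would be constant. This proves (ii). If the upper limit is finite, convergence in (i) would imply that $a\he(m)X_m/m!+Y$ and $a\he(m)X_m/m!$ have characteristic functions of equal modulus. Then $|Ee^{i\xi Y}|=1$ near $\xi=0$, and again $Y$ would be constant. This proves (i).

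Finally, let an envelope $\mu$ violate (\ref{cond}). Its support is unbounded, so some interval $(-R,R)$ contains $m$ points of it. Then $H_1,\dots,H_{m-1}$ are linearly independent in $L^2([-R,R],\mu)$. Hence there is a polynomial $P$ such that $h=1_{\{|z|>R\}}+P1_{\{|z|\leq R\}}$ is $\mu$-orthogonal to all of them. The measure $\eta=h\mu/\|h\|_\infty$ belongs to $\mathcal M(\mu)$, is one-signed at infinity, and violates the condition in (i).
\end{proof}

\section{Stable and mixed limits}\label{stab}

For regular tails, the additional term can be identified. The result is the STRF counterpart of the stable and mixed regimes of \cite{SH}. We assume that (\ref{g}) holds as $T\to\infty$, which is true for both covariances in Section \ref{ex}.

\begin{theorem}\label{th3}
Under Assumptions A1--A3 and (\ref{g}), let $\eta$ and $G$ be as in Theorem \ref{th2}. Let $1<p<2$ and $\vartheta=1-1/p$. Suppose that, as $y\to\infty$,
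\[
\frac{G(y+s/y)}{G(y)}\to e^{-\vartheta s}\quad(s\in\R),\qquad\frac{\eta\{\pm z>y\}}{G(y)}\to c_\pm,
\]
and that $\rho_T^{m/2}/G(u_T)\to a\in[0,\infty)$. Then
\[
\frac{A_T(\eta)-\he(0)}{G(u_T)}\to_D a\,\frac{\he(m)}{m!}X_m+Y_p .
\]
Here $Y_p$ is a centered $p$-stable variable, independent of $X_m$, with
\begin{equation}\label{stable}
\log Ee^{i\xi Y_p}=\mathcal H_p\sum_\pm\int_0^\infty\big(e^{i\xi\vartheta c_\pm y}-1-i\xi\vartheta c_\pm y\big)\frac{p\,dy}{y^{p+1}},
\end{equation}
where $\mathcal H_p=E\,\Xi^{p-1}\in(0,\infty)$ and $\Xi=\int_{\R^{d+1}}e^{B(h)/p}\,dh$.
\end{theorem}

\begin{proof}
We have $E\Xi=\int e^{-\vartheta g(h)/p}dh<\infty$, so $\mathcal H_p\in(0,\infty)$. By monotonicity, the hypothesis on $G$ holds locally uniformly in $s$. Hence the ratio of consecutive terms of the sequence $\mu\{v>k\}$ tends to $e^{-\vartheta}$. So $b=G(u_T)$ is admissible along any sequence, with $0<\sigma<\vartheta<\theta'<1/2$, and (\ref{sub}) holds with $\eta^\pm=c_\pm\vartheta e^{-\vartheta s}ds$.

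Moreover, $(\he(0)-c_T)/b\to c^*:=\sum_\pm\int(1-\chi)\,d\eta^\pm$. In the notation of the proof of Proposition \ref{dec}, as $R\to\infty$,
\[
c^R+c^*=\sum_\pm\int\chi_R\,d\eta^\pm+o(1)=EV(f^R)+o(1).
\]
Thus $Y_p=Y-c^*$ is the limit in law of $V(f^R)-EV(f^R)$. The characteristic exponent of this variable is
\[
\sum_\pm\int f^R_\pm(s)e^{-s}\,E\,\frac{e^{i\xi S^R_\pm(s)}-1-i\xi S^R_\pm(s)}{S^R_\pm(s)}\,ds,
\]
where $S^R_\pm$ is $S_\pm$ for $f=f^R$.

By construction, $f^R_\pm(s)\to c_\pm\vartheta e^{s/p}$ and $|f^R_\pm(s)|\leq Ke^{s/p}$. Therefore $S^R_\pm(s)\to c_\pm\vartheta e^{s/p}\Xi$ almost surely. Before the expectation is taken, the integrand is bounded by $Ke^{-\vartheta s}\min(1,e^{s/p}\Xi)$. This is integrable for $ds\otimes P$, because $0<\vartheta<1/p$. Dominated convergence and the substitution $y=e^{s/p}\Xi$ give (\ref{stable}).
\end{proof}

\begin{remark}
Take $m=2$, either covariance of Section \ref{ex}, and
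\[
J(z)=(1+|z|)^{r}\exp\{(1-\theta)z^2/2\},\qquad r\geq0 .
\]
This function has rank two and infinite variance. By (\ref{uT}), $G(u_T)/\rho_T\sim c\,u_T^{r-r_*}$, where $r_*=1-\theta+\theta\kappa$. The limit is of Rosenblatt type for $r<r_*$, and stable of index $1/(1-\theta)$ for $r>r_*$. At $r=r_*$ it is an independent sum of the two. For a sequence with the same $\theta$ and pure power covariance decay, the threshold given by \cite{SH} is $1-\theta$. The function $|z|^{-r}$ has a stable limit for such a sequence when $1-\theta<r<1$. By Theorem \ref{th1}, its limit here is of Rosenblatt type for every $0<r<1$.
\end{remark}

\section{Final Comments}\label{final}

Under Assumptions A1--A3, condition (\ref{cond}) characterizes the envelopes for which the NCLT is uniform. It also characterizes the individual functions, one-signed at infinity, for which the NCLT holds. Three cases are not settled here. For a single function that keeps changing sign, only sufficiency is proved. The same is true when Assumption A3 fails. The boundary $\theta=1/2$ is excluded throughout. It would also be of interest to find the corresponding condition for chi-squared subordinators, which are proposed for study in \cite{RM}.

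\end{document}
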